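# The complexity of equidistant double- and multi-row facility layout problems on trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the equidistant multi-row facility layout problem, $n$ departments of unit length are placed in $m$ rows so as to minimize the total horizontal distance between connected departments. For one row and unit weights this is the linear arrangement problem, which has been known since the 1970s to be solvable in polynomial time on trees. We determine the complexity of the problem on trees with unit weights for every fixed number $m\ge2$ of rows. First we show that it is NP-hard, even if only one vertex has degree greater than three. Second we show that on trees of any fixed maximum degree $\Delta\ge3$ it can be solved in time $n^{O(\log n)}$, and that under the Exponential Time Hypothesis it cannot be solved in time $n^{o(\log n)}$. On these trees the decision version is complete for the class of problems that a nondeterministic machine can solve in polynomial time and $O(\log^2 n)$ space simultaneously. The algorithm rests on a structural result: for a fixed number of rows and a graph of bounded degree and treewidth, an optimal layout has $O(\log n)$ edges passing between any two consecutive columns.

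## 1 Introduction

Row layout problems ask for positions of departments along a material-handling path that minimize the total transport distance. We study the Multi-Row Equidistant Facility Layout Problem (MREFLP), in which all departments have length one, $m$ rows are available, and only horizontal distances count. Anjos, Fischer and Hungerländer [2, Theorem 1] show that it has an optimal solution on the integer grid. For weights zero and one it can therefore be stated as follows.

Let $G=(V,E)$ be a graph whose $n$ vertices are the departments. A *layout* is a map $\alpha\colon V\to\mathbb Z$ that assigns at most $m$ vertices to each *column* $c\in\mathbb Z$. We wish to minimize

$$\operatorname{cost}(\alpha)=\sum_{uv\in E}|\alpha(u)-\alpha(v)|.\tag{1}$$

Each column has $m$ *cells*, and an unoccupied cell is a *space*. The boundary between two consecutive columns is a *gap*, so (1) counts the crossings of edges with gaps. The decision version asks whether some layout has cost at most a given threshold. We write $[n]:=\{1,\dots,n\}$.

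**Single-Row Layout.** For $m=1$, problem (1) is Linear Arrangement (LA). It is NP-hard in general [10], and trees are its classical tractable case. Goldberg and Klipker [12] gave a polynomial algorithm for trees, and Shiloach [20] and Chung [5] gave faster ones.

**Multi-Row Layout.** For $m=2$, problem (1) is the Minimum Duplex Arrangement Problem of Amaral [1], whose model is designed to exploit sparsity. The authors of [2] bound the number of spaces that an optimal layout needs and derive integer linear and semidefinite models. They solve some double-row instances with 25 departments, whereas single-row instances with 42 departments had been solved. The NP-hardness noted in [2] is inherited from (LA). It does not tell us whether a second row adds any difficulty of its own.

There is reason to think that it adds little. Let $\mathrm{opt}_m$ denote the optimal value for $m$ rows. Dahlbeck, Fischer and Hungerländer [8] proved $\mathrm{opt}_m\le\mathrm{opt}_1/m$. Listing a layout column by column gives $\mathrm{opt}_m>\mathrm{opt}_1/m-n$ for trees. Moreover, the lower bounds for (LA) obtained from stars extend to several rows [7]. To our knowledge the complexity of the (MREFLP) on trees has remained open for every fixed $m\ge 2$.

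**Main Result.** The Exponential Time Hypothesis (ETH) [13] states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. The class $\mathrm{NTISP}(\mathrm{poly},\log^2 n)$ consists of the languages accepted by a nondeterministic Turing machine that runs in polynomial time and uses $O(\log^2 n)$ work space.

**Theorem 1** *Fix $m\ge2$ and $\Delta\ge3$, and consider the (MREFLP) with $m$ rows and unit weights.*

1. *The decision version is NP-complete on trees, even if only one vertex has degree greater than three.*
2. *On trees of maximum degree at most $\Delta$, an optimal layout can be found in time $n^{O(\log n)}$. Under ETH, the decision version on these trees cannot be solved in time $n^{o(\log n)}$.*
3. *On trees of maximum degree at most $\Delta$, the decision version is complete for $\mathrm{NTISP}(\mathrm{poly},\log^2 n)$ under logarithmic-space reductions.*

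In particular, under ETH the double-row problem on trees of maximum degree three is neither polynomially solvable nor NP-hard.

**Related Work.** Classical problems with such an intermediate status are domination in tournaments [15] and the computation of the VC dimension [18]. Monien and Sudborough [16] obtained complete problems for simultaneous time and space classes by restricting the bandwidth of the instances. Related problems known to be hard on trees include cutwidth with edge weights [17] and balanced partitioning with the part size in the input [9]. Theorem 1 needs neither weights nor large columns.

**A Toy Example.** Our reductions exploit the effect shown in Figure 1, which depicts part of a double-row layout. The edges are $aa'$, $bb'$, $dd'$, $ee'$ and those of the paths $b,c,d$ and $a,x,e$.

```
a.)  a   b   c   d   x   e        b.)  a   b   c   d   e
     a'  b'  .   d'  .   e'            a'  b'  x   d'  e'
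```

Figure 1: The displayed edges cost 7 in a.) and 6 in b.). Dots are spaces.

Department $c$ has no partner and leaves a cell free. The path $a,x,e$ passes this cell anyway and can put $x$ there. This saves a column and also shortens every other edge that passes over the picture. When many paths pass many free cells, the choice of which path serves which cell becomes a scheduling problem.

**Outline.** Section 2 bounds the number of edges that cross a gap of an optimal layout and derives the algorithm. Section 3 introduces the scheduling problem and proves its hardness. Section 4 models it by layouts of trees and completes the proof of Theorem 1. Section 5 lists open questions.

## 2 The structure of optimal layouts

For a vertex set $S$, let $\delta(S)$ be the number of edges with exactly one end in $S$. We will use the submodular inequality

$$\delta(S\cap S')+\delta(S\cup S')\le\delta(S)+\delta(S').\tag{2}$$

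### 2.1 A bound on the number of crossing edges

**Theorem 2** *Let $G$ have $n\ge2$ vertices, maximum degree $\Delta$ and treewidth $\tau$, and let $m\le n$. In every optimal layout, every gap is crossed by $O(\Delta(m+\tau)\log n)$ edges. The implied constant is absolute.*

Fix an optimal layout and fill every space with an isolated vertex. Number the cells by the integers, column by column. Let $v_t$ be the vertex in cell $t$, and let $S_t:=\{v_s:s\le t\}$ be the *prefix* ending at $v_t$. We call $\sum_t\delta(S_t)$ the *linear cost* of this order. It is the total edge length measured in cells.

**Lemma 3** *Permuting the contents of $N$ consecutive cells lowers the linear cost by at most $2m\Delta N$.*

**Proof.** The new order defines a layout whose cost is at least the optimal one. In both orders, the length of an edge in cells differs by less than $m$ from $m$ times its length in columns. At most $\Delta N$ edges change their length. □

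For $a\le b$ put

$$p(a,b):=\min\{\delta(S):S_a\subseteq S\subseteq S_b\}.$$

The next lemma shows that a window of cells can be enlarged on at least one side with little loss in $p$. Its first step is an uncrossing argument of the kind used for linked cutwidth orderings [11].

**Lemma 4** *Let $\ell:=b-a\ge8$ and $r:=\lfloor\ell/4\rfloor$. Then*

$$\max\{p(a-r,b),\,p(a,b+r)\}\ge p(a,b)-156\,\Delta(m+\tau+1).$$

**Proof.** Let $W:=S_b\setminus S_a$ and $U:=S_{b+r}\setminus S_{a-r}$, so that $|U|\le3\ell/2$.

There are at most $12(\tau+1)$ vertices whose removal splits $G[U]$ into components with at most $\ell/8$ vertices. To find them, root a tree decomposition and take a lowest node whose subtree contains more than $\ell/8$ vertices. Select its bag, discard all vertices of the subtree, and repeat. There are at most 12 rounds.

Delete from $G$ the at most $\eta:=12(\tau+1)\Delta$ edges at the selected vertices. Until the last paragraph of the proof, $\delta$, $p$ and the linear cost refer to the resulting graph. A permutation of $U$ changes the length of each deleted edge by at most $|U|$. Hence by Lemma 3,

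$$\text{no permutation of }U\text{ lowers the linear cost by more than }K\ell,\qquad K:=3m\Delta+\tfrac32\eta.\tag{3}$$

Let $\mathcal L$, $\mathcal M$ and $\mathcal R$ be the families of sets in the definitions of $p(a-r,b)$, $p(a,b)$ and $p(a,b+r)$. Choose $X\in\mathcal L$ and $Y\in\mathcal R$ that minimize $\delta$ in their families. Since $X\cap Y\in\mathcal L$ and $X\cup Y\in\mathcal R$, by (2) we may assume $X\subseteq Y$. Put $B:=Y\setminus X$. Suppose for a contradiction that

$$\delta(X),\ \delta(Y)<p(a,b)-8K.\tag{4}$$

*First rearrangement.* List $U\cap X$ first, then $B$, then $U\setminus Y$, each in its original order. We use (2) to compare the new prefix ending at $v_t\in U$ with $S_t$.

- If $v_t\in X$, the new prefix is $S_t\cap X$. The saving is at least $\delta(S_t\cup X)-\delta(X)$, which is nonnegative since $S_t\cup X\in\mathcal L$. If also $v_t\in W$, then $S_t\cup X\in\mathcal M$ and the saving exceeds $8K$.
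- If $v_t\notin Y$, the new prefix is $S_t\cup Y$. The saving is at least $\delta(S_t\cap Y)-\delta(Y)$, which is nonnegative since $S_t\cap Y\in\mathcal R$. If also $v_t\in W$, then $S_t\cap Y\in\mathcal M$ and the saving exceeds $8K$.
- If $v_t\in B$, the new prefix is $(S_t\cup X)\cap Y$. Since $S_t\cup Y\in\mathcal R$ and $S_t\cap X\in\mathcal L$, we have $\delta((S_t\cup X)\cap Y)\le\delta(S_t\cup X)\le\delta(S_t)$.

So this rearrangement does not increase the linear cost, and (3) gives $|W\setminus B|\le\ell/8$. Thus

$$|B\cap W|\ge 7\ell/8,\qquad|B\setminus W|\le 2r\le\ell/2.\tag{5}$$

*Second rearrangement.* Let $Q$ range over the components of the subgraph induced by $B$, and put

$$g_Q(t):=\delta(X\cup(S_t\cap Q))-\delta(X),\qquad \bar g_Q:=\delta(X\cup Q)-\delta(X).$$

No edge joins two components, so the changes in $\delta$ caused by adding subsets of different components to $X$ add up.

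For $t\le b$ we have $X\cup(S_t\cap Q)\in\mathcal L$, and hence $g_Q(t)\ge0$. For $t\ge a$ we have $Y\setminus(Q\setminus S_t)\in\mathcal R$, and hence $g_Q(t)\ge\bar g_Q$. Therefore

$$e_Q:=\min_{a\le t\le b}g_Q(t)-\tfrac12\bar g_Q\ \ge\ \tfrac12|\bar g_Q|,\qquad\text{and}\qquad g_Q(t)-\tfrac12\bar g_Q\ge-e_Q\ \text{ for all }t.\tag{6}$$

If $t_Q$ attains the minimum in (6), then $X\cup\bigcup_Q(S_{t_Q}\cap Q)\in\mathcal M$. With (4) this yields

$$\sum_Qe_Q\ge p(a,b)-\tfrac12\big(\delta(X)+\delta(Y)\big)>8K.$$

Starting from the first rearrangement, list the components of $B$ one after another in uniformly random order, keeping the order inside each component. For $v_t\in B\setminus Q$, the contribution of $Q$ to the value of $\delta$ at the prefix ending at $v_t$ changes from $g_Q(t)$ to $\bar g_Q/2$ in expectation. For $v_t\in Q$ it does not change. By (5), (6) and $|Q|\le\ell/8$, the expected saving is

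$$\sum_Q\sum_{v_t\in B\setminus Q}\big(g_Q(t)-\tfrac12\bar g_Q\big)\ge\sum_Qe_Q\Big(\frac{7\ell}8-\frac\ell8-\frac\ell2\Big)>2K\ell.$$

This contradicts (3), so (4) is false.

Restoring the deleted edges increases each value of $p$ by an amount between $0$ and $\eta$. The lemma follows since $8K+\eta\le156\,\Delta(m+\tau+1)$. □

**Proof. (of Theorem 2)** For any $t$ we have $p(t,t+8)\ge\delta(S_t)-8\Delta$. Enlarge this window repeatedly by Lemma 4. Each step multiplies its length by at least $9/8$, so after $O(\log n)$ steps it has at least $m(n+2)$ cells.

The window then contains a column without departments. No edge passes over that column, since otherwise deleting the column would improve the layout. Hence $p=0$ for the final window, and $\delta(S_t)=O(\Delta(m+\tau)\log n)$. □

### 2.2 An exact algorithm

Theorem 2 limits the states needed in dynamic programming over subsets, a method used for one row by Picard and Queyranne [19].

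**Corollary 5** *For fixed $m$, $\Delta$ and $\tau$, problem (1) can be solved in time $n^{O(\log n)}$ on graphs of maximum degree at most $\Delta$ and treewidth at most $\tau$. On trees of maximum degree at most $\Delta$, its decision version is in $\mathrm{NTISP}(\mathrm{poly},\log^2 n)$.*

**Proof.** Components can be laid out side by side, so let $G$ be connected, with $n>m$. A layout in consecutive nonempty columns corresponds to a chain $\emptyset=V_0\subset V_1\subset\dots\subset V_q=V$ with $1\le|V_c\setminus V_{c-1}|\le m$. Its cost is $\sum_c\delta(V_c)$.

By Theorem 2 we need only sets with $\delta(V_c)=O(\log n)$. Such a set is determined by the edges leaving it and one bit that records whether it contains a fixed root. There are $n^{O(\log n)}$ such sets, and a cheapest chain is found by a shortest path computation.

A nondeterministic machine can instead guess the chain set by set. It stores two descriptions of $O(\log^2 n)$ bits and the accumulated cost. In a tree, it tests whether a vertex lies in $V_c$ by following the Euler tour from the root and flipping the bit at every listed edge. This takes logarithmic space [6], so each step of the chain can be verified within the stated bounds. □

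## 3 An auxiliary scheduling problem

### 3.1 Monotone chains of assignments

We start from a variant of the chained satisfiability problems of Bodlaender, Groenland, Nederlof and Swennenhuis [3]. Let $k$ and $N$ be given in unary. A *clause* is a tuple $(F_1,\dots,F_k)$ of subsets of $[N]$. A vector $x\in[N]^k$ satisfies it if $x_i\in F_i$ for some $i$. A *formula* is a nonempty list of clauses, all of which must be satisfied.

An instance of Monotone Chain Satisfiability (MCS) consists of formulas $\Phi_1,\dots,\Phi_P$. It asks for vectors $x^1\le\dots\le x^P$, compared coordinatewise, such that $x^p$ satisfies $\Phi_p$.

**Lemma 6**

1. *A 3-SAT formula with $v$ variables can be written as an (MCS) instance with $P=1$ and the same number of clauses. We may take either $(k,N)=(v,2)$, or $k=\lceil\sqrt v\rceil$ and $N=2^k$.*
2. *Every language in $\mathrm{NTISP}(\mathrm{poly},\log^2 n)$ reduces to (MCS) in logarithmic space, with $k=O(\log r)$ on inputs of length $r$.*

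**Proof.** For the first statement, split the variables into $k$ groups of at most $\log_2N$ variables. Let $x_i$ encode a truth assignment to group $i$. For each clause, let $F_i$ consist of the values that make one of its literals true.

For the second statement, take a machine with one work tape whose accepting states loop, and let $P$ be its polynomial time bound. Store a configuration in $O(\log r)$ *registers*. Each register holds a block of $\lceil\log r\rceil$ tape cells, together with a copy of the state, the head positions and the transition to be executed next. Its value lies in $[N_0]$, where $N_0$ is polynomial in $r$. Being a valid configuration, being initial, being accepting, and being a successor of another configuration are all conjunctions of conditions on one or two registers.

Use one bank of registers for the even times and one for the odd times. Represent a register with value $u$ at time $q$ by the two coordinates

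$$(qN_0+u,\ qN_0+N_0+1-u),$$

and set $N:=(P+1)N_0$. The formula $\Phi_p$ states that the two banks have this form for the times $p-1$ and $p$, and that they hold valid successive configurations. In addition, $\Phi_1$ checks that time $0$ is initial and $\Phi_P$ checks that time $P$ is accepting. All these conditions forbid values of one coordinate or pairs of values of two coordinates. Each prohibition is one clause.

From $\Phi_p$ to $\Phi_{p+1}$, one bank keeps its time. Its coordinate pairs have fixed sums, so monotonicity forces it to keep its values. The time of the other bank grows by two, so monotonicity does not restrict it. Hence solutions correspond to accepting computations. The clauses can be listed with a constant number of counters. □

### 3.2 Schedules and relaxed schedules

A *supply instance* consists of jobs $(i,j)\in[k]\times[J]$ with sizes $a_{ij}\in\{1,2\}$, and periods $t\in[T]$ with capacities $D_t\in[2k]$. A *relaxed schedule* assigns to every job a nonempty set $A_{ij}\subseteq[T]$ such that

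$$\max A_{ij}<\min A_{i,j+1}\quad(j<J),\qquad\qquad\sum_{(i,j):\,A_{ij}=\{t\}}a_{ij}\le D_t\quad(t\in[T]).\tag{7}$$

It is a *schedule* if all $A_{ij}$ are singletons. A similar model of job queues that share a resource is studied in [4]. The repetition argument in the next proof is a standard device in lower bounds, see e.g. [14].

**Lemma 7** *An (MCS) instance can be transformed in logarithmic space into a supply instance with the same $k$. A yes-instance yields one that has a schedule, and a no-instance yields one that has no relaxed schedule.*

**Proof.** For $p=1,\dots,P$, write down the clauses of $\Phi_p$ in $kN$ successive *rounds*. Suppose the resulting list has $Q$ clauses, and denote the $q$-th by $(F^q_1,\dots,F^q_k)$. Put $J:=QN$ and $T:=J+N-1$.

The job indices $(q-1)N+1,\dots,qN$ belong to clause $q$. For $x\in[N]$ set

$$a_{i,\,qN-x+1}:=\begin{cases}1,&x\in F_i^q,\\2,&\text{otherwise.}\end{cases}$$

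Let $D_{qN}:=2k-1$ for $q\in[Q]$, and let all other capacities be $2k$.

Given a solution $x^1\le\dots\le x^P$, put job $(i,j)$ in period $j+x_i^p-1$ if $j$ belongs to a clause from $\Phi_p$. These periods increase strictly with $j$, so each period receives at most $k$ jobs. If clause $q$ comes from $\Phi_p$, then period $qN$ receives the jobs $(i,qN-x_i^p+1)$, and one of them has size one. Thus (7) holds.

Conversely, take a relaxed schedule. For each $i$ the sequence

$$\min A_{i1}-1,\ \max A_{i1}-1,\ \min A_{i2}-2,\ \dots,\ \max A_{iJ}-J$$

is nondecreasing and lies in $\{0,\dots,N-1\}$. Together the $k$ sequences increase fewer than $kN$ times. So each $\Phi_p$ has a round on whose indices all $k$ sequences are constant. Call the constants $x_i^p-1$.

Then $x^1\le\dots\le x^P$. For every clause $q$ of the chosen round we have $A_{i,\,qN-x_i^p+1}=\{qN\}$ for all $i$. Since $D_{qN}=2k-1$, one of these jobs has size one, and so $x^p$ satisfies the clause. □

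## 4 Modeling schedules by layouts of trees

Throughout this section $m\ge2$ is fixed.

**Theorem 8** *From a supply instance one can construct a tree and a threshold $\theta$ with the following properties. If the instance has a schedule, then the tree has a layout of cost at most $\theta$. If the tree has such a layout, then the instance has a relaxed schedule. The construction has two versions.*

1. *In the* path version *the tree has maximum degree three and at most $(10m)^k\operatorname{poly}(k,J,T)$ vertices.*
2. *In the* star version *only one vertex has degree greater than three, and the tree has at most $\operatorname{poly}(k,J,T)$ vertices.*

*Both can be computed in space logarithmic in the size of the tree.*

### 4.1 Combs

A *cluster* is a path on at most $m$ vertices, with one end called its *base* and the other its *tip*. A *comb* is a sequence of clusters whose bases are joined, in order, by a path called the *spine*. We use *full* clusters with $m$ vertices, *short* clusters with $m-1$ vertices, and *singles* with one vertex. For $m=2$ short clusters and singles differ only in name.

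Given a layout, we define the following for a comb $H$:

- $I(H)$ is the smallest interval of columns that contains the spine.
- $f(H)$ is the number of cells in these columns that are not occupied by $H$.
- $b(H)\ge0$ is the total length of the spine edges minus $(|I(H)|-1)$.
- $y(H)$ is the total length of the edges inside the clusters.

We write $|H|$ for the number of vertices of $H$ and $\operatorname{cost}(H)$ for its total edge length.

**Lemma 9** *We have*

$$m\operatorname{cost}(H)\ge|H|-m+f(H)+b(H)+y(H),$$

*with equality if $b(H)=y(H)=0$. Moreover, the spine can be directed from one end to the other so that its edges pointing left have total length at most $b(H)$.*

**Proof.** By definition $\operatorname{cost}(H)=|I(H)|-1+b(H)+y(H)$. At most $y(H)$ clusters meet more than one column, so at most $(m-1)y(H)$ vertices of $H$ lie outside $I(H)$. Hence $m|I(H)|\ge|H|-(m-1)y(H)+f(H)$, with equality if $y(H)=0$. This gives the first claim.

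For the second, direct the spine so that it visits a leftmost base before a rightmost base. The edges pointing right then have total length at least $|I(H)|-1$. □

### 4.2 The construction

Set

$$\omega:=m(k^2+2k+T),\qquad\sigma:=\omega+1,\qquad R:=2km\sigma.$$

**Necks.** Job $(i,j)$ is represented by a *separator* of $\sigma$ full clusters followed by a *run* of $Ra_{ij}$ singles. *Neck* $i$ is the concatenation of these sequences for $j=1,\dots,J$. Let $\nu_i$ be its number of vertices. Put

$$s:=R\sum_{i,j}a_{ij},\qquad\gamma:=R\sum_tD_t,\qquad X:=\omega+(k+2)\gamma+k\sum_i\nu_i,\qquad\Lambda:=10mX.$$

**Bins.** Period $t$ is represented by a comb $B_t$, called a *bin*. It has $RD_t$ short clusters, with $\Lambda$ full clusters before the first, between any two consecutive ones, and after the last. Thus there are $s$ singles and $\gamma$ short clusters in all. Let $\beta:=\sum_t|B_t|$.

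**Long combs.** For $i=0,\dots,k$, the comb $Z_i$ consists, in this order, of a *left leg* of $L_i$ full clusters, a full cluster called its *hub*, a middle part, and a *right leg* of $L_i$ full clusters. The numbers $L_i$ are chosen below.

For $i\ge1$ the middle part is neck $i$. For $i=0$ it contains, for each $t=1,\dots,T$, a *segment* of $\Lambda$ full clusters followed by one more full cluster, called *port* $t$. Let $h$ be the base of the hub of $Z_0$.

**Links.** The edges outside the combs are called *links*. A link joins the tip of port $t$ to the first base of $B_t$.

- In the path version, a link joins the tips of the hubs of $Z_{i-1}$ and $Z_i$ for each $i\in[k]$.
- In the star version, the hub of each $Z_i$ with $i\ge1$ is replaced by the vertex $h$, so that the spines of all long combs pass through $h$. When applying Lemma 9 to such a $Z_i$, we regard $h$ as a one-vertex cluster.

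Both graphs are trees with the degrees stated in Theorem 8. The combs and links partition the edges. The full clusters, short clusters and singles partition the vertices.

**The threshold.** Let $z_i$ be the number of vertices of $Z_i$ outside its hub. With $H$ ranging over all bins and long combs, define

$$n_0:=\sum_H(|H|-m),\qquad F:=\gamma+\sum_{i=0}^k\Big(\beta+\gamma-s+\sum_{j<i}z_j+\sum_{j>i}\nu_j\Big),\qquad\theta:=\Big\lfloor\frac{n_0+F+\omega}m\Big\rfloor.$$

Put $\ell_i:=2(L_0+\dots+L_i)$. The legs contribute exactly $m\sum_i\ell_i$ to $n_0+F$. Hence

$$M:=\max\Big\{\Lambda,\ \theta-\sum_{i=0}^k\ell_i+k+1\Big\}$$

does not depend on the $L_i$. We now choose

$$L_i:=(10m)^{i+1}M\ \text{ in the path version},\qquad L_i:=2m(i+1)M\ \text{ in the star version}.$$

As $M$ is polynomial in $k$, $J$ and $T$, the trees have the stated sizes. They can be written down using a constant number of counters and arithmetic on numbers of logarithmic length.

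### 4.3 From schedules to layouts

**Lemma 10** *If there is a schedule, then there is a layout of cost at most $\theta$.*

**Proof.** Give every full cluster and every short cluster a column of its own. Use consecutive columns in the following order:

1. the left legs of $Z_k,\dots,Z_0$;
2. the hubs in the order of their indices, or the one hub in the star version;
3. for $t=1,\dots,T$: segment $t$, the separators of the jobs in period $t$, port $t$, and $B_t$;
4. the right legs of $Z_0,\dots,Z_k$.

The columns of $B_t$ have $RD_t$ free cells. By (7) they can hold the runs of the jobs in period $t$, and we insert each run from left to right.

Every spine is now monotone, so $b(H)=y(H)=0$ for all $H$. We have $f(B_t)=RD_t$. The cells in $I(Z_i)$ not occupied by $Z_i$ hold the bins, $\gamma-s$ spaces, the non-hub vertices of the lower long combs, the higher necks, and at most $mk$ hub vertices. Thus $\sum_Hf(H)\le F+mk(k+1)$.

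There are at most $k+T$ links, each of length one. Lemma 9 gives $m\operatorname{cost}(\alpha)\le n_0+F+\omega$. □

### 4.4 From layouts to relaxed schedules

For the rest of this subsection, $\alpha$ is an arbitrary layout of cost at most $\theta$. We first determine its coarse shape.

**Lemma 11** *For each $i\in\{0,\dots,k\}$, the interval $I(Z_i)$ contains all vertices of the bins and of the combs $Z_j$ with $j<i$.*

**Proof.** *The star version for $i\ge1$.* Assume $\alpha(h)=0$. Apart from the rest of the hub of $Z_0$, the tree consists of $2k+2$ edge-disjoint *branches* starting at $h$, one for each leg. The two branches with the legs of $Z_i$ have *level* $i$. The bins belong to a branch of level $0$.

For $c>0$, let $\kappa(c)$ count the branches that reach column $c$ or beyond. Define $\kappa(c)$ for $c<0$ in the same way towards the left. For $0\le j\le k$, let $K_j$ be the interval formed by $0$ and the columns with $\kappa(c)>j$. Then

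$$\theta\ge\sum_{c\ne0}\kappa(c)\ge\sum_{j=0}^k(|K_j|-1).$$

At most $j$ branches leave $K_j$ on each side. So $K_j$ contains at least $2(k-j+1)$ whole branches, and $|K_j|\ge\ell_{k-j}$. By the definition of $M$ it follows that $|K_j|\le\ell_{k-j}+M$ for every $j$.

Since $L_{i+1}-L_i>M$, the branches contained in $K_j$ are exactly those of level at most $k-j$. Besides their legs, $K_j$ has room for at most $mM$ vertices. Each of the $2j$ other branches therefore has a spine vertex outside $K_j$. Exactly $j$ of them leave $K_j$ on each side, and none leaves on both sides.

Now let $j\ge1$. A branch that leaves $K_{j-1}$ also leaves $K_j$ on the same side, so the two branches of level $k-j+1$ leave $K_j$ on opposite sides. Hence $K_j\subseteq I(Z_{k-j+1})$, which proves the claim for $i=k-j+1$.

*The remaining cases.* In either version, let $i$ be the largest index for which the claim fails. For $j>i$, Lemma 9 gives $\operatorname{cost}(Z_j)\ge\ell_j-1$. So the edges outside $Z_{i+1},\dots,Z_k$ have total length at most

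$$\ell_0+\dots+\ell_i+M.\tag{8}$$

Let $v$ be a vertex that violates the claim, say to the left of $I(Z_i)$. Let $x$ be the spine vertex of $Z_i$ closest to $v$ in the tree. It is the base of a hub or of a port. Put $\xi:=\alpha(x)-\min I(Z_i)$. The path from $x$ to $v$ has length at least $\xi+1$.

Remove from $Z_i$ the other vertices of the cluster of $x$. What remains is connected, is edge-disjoint from this path, and contains both legs. It therefore crosses at least $2L_i-1$ gaps. Each of the two parts of the spine starting at $x$ occupies at least $L_i/m$ columns of $I(Z_i)$. So at least $L_i/m-1-\xi$ gaps to the right of $x$ are crossed twice.

Altogether these edges have length at least $2L_i+L_i/m-1$. Comparing with (8), we obtain

$$L_i/m\le2\sum_{j<i}\ell_j+M+1.$$

For $i=0$ this is false in both versions, because $L_0/m\ge2M$. For $i\ge1$ we are in the path version. There $\sum_{j<i}\ell_j\le3L_{i-1}$ and $M+1\le L_{i-1}$, whereas $L_i/m=10L_{i-1}$. This is again a contradiction. □

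**Lemma 12** *The supply instance has a relaxed schedule.*

**Proof.** Let $e$ be the total length of the links plus $\sum_H(b(H)+y(H))$. Lemma 9 and the choice of $\theta$ give

$$\sum_Hf(H)+e\le F+\omega.\tag{9}$$

By Lemma 11 we have $f(Z_i)\ge\beta+\sum_{j<i}z_j$. Subtracting these bounds from (9) yields

$$\sum_tf(B_t)+e\le X.\tag{10}$$

Direct all spines as in Lemma 9. After reflecting the layout if necessary, the spine of $Z_0$ runs from its left leg to its right leg. Write $u\preceq v$ if the tree path from $u$ to $v$ uses no spine edge against its direction. By (10),

$$u\preceq v\quad\Longrightarrow\quad\alpha(v)\ge\alpha(u)-X.\tag{11}$$

We also use repeatedly that $\Lambda$ bases occupy at least $10X$ columns.

*Step 1: the bins appear in order.* Let $u_t$ be the first base of $B_t$. Each base $g$ in segment $t+1$ satisfies $u_t\preceq g\preceq u_{t+1}$. By (11), at most $mX$ of these bases lie to the left of $I(B_t)$, and at most $mX$ lie to the right of $I(B_{t+1})$. By (10), at most $X$ lie inside these two intervals.

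At least $7mX$ bases remain, and they lie to the right of $I(B_t)$ and to the left of $I(B_{t+1})$. So the intervals $I(B_1),\dots,I(B_T)$ appear from left to right, with at least $7X$ columns between neighbors.

The same count for segment 1 and for the two legs of $Z_0$ gives

$$\min I(B_1)\ge\alpha(h)+7X,\qquad[\alpha(h)-X,\ \max I(B_T)+X]\subseteq I(Z_0).\tag{12}$$

*Step 2: each short cluster needs a single or a space.* Apply (11) to the groups of $\Lambda$ full clusters in $B_t$. It follows that, along the directed spine, the columns of the bases of the short clusters increase by at least $7X$ each time. Each of these bases is also at distance at least $8X$ from both ends of $I(B_t)$.

By (10), at most $X$ gaps are crossed by edges inside clusters. So around the base of each short cluster we can choose a *window*: an interval of columns that extends at most $X$ columns to either side and whose two bounding gaps split no cluster. The windows are pairwise disjoint.

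A window contains only whole clusters, exactly one of which is short. Counting its cells modulo $m$ shows that it contains a single or a space. In each window choose one single or one space. A single chosen in a window of $B_t$ is *used in period $t$*. At most $RD_t$ singles are used in period $t$. If $w$ denotes the number of unused singles, then exactly $\gamma-s+w$ spaces have been chosen.

*Step 3: few neck vertices lie outside $I(Z_0)$.* Suppose neck $i$ contains a used single $x$. Then the spine of $Z_i$ runs from its left leg to its right leg, since otherwise $x\preceq h$, contrary to (11) and (12). Every vertex $v$ in a cluster of this neck up to $x$ satisfies $h\preceq v\preceq x$. By (11) and (12) it lies in $I(Z_0)$.

Consequently, every neck vertex outside $I(Z_0)$ is an unused single or lies in a separator whose run is entirely unused. There are at most $w/R$ such runs. The number $u$ of neck vertices outside $I(Z_0)$ therefore satisfies

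$$u\le w+m\sigma\,\frac wR=\Big(1+\frac1{2k}\Big)w.\tag{13}$$

*Step 4: a precise count.* Let $q$ be the number of separator vertices in the intervals $I(B_t)$. Counting these vertices and the chosen cells gives $\sum_tf(B_t)\ge\gamma+q$. By Lemma 11,

$$f(Z_i)\ge\beta+(\gamma-s+w)+\sum_{j<i}z_j+\sum_{j>i}\nu_j-u,$$

where the term $-u$ can be omitted for $i=k$. Summing and using (13), we get

$$\sum_Hf(H)\ge F+q+(k+1)w-ku\ge F+q+w/2.$$

Hence (9) implies

$$q\le\omega<\sigma,\qquad w\le2\omega<R.\tag{14}$$

*Step 5: the relaxed schedule.* Let $A_{ij}$ be the set of periods in which singles from the run of job $(i,j)$ are used. It is nonempty because $w<R$.

Let $x$ and $x'$ be used singles of the jobs $(i,j)$ and $(i,j+1)$, used in periods $t$ and $t'$. By Step 3 we have $x\preceq x'$, so (11) and Step 1 give $t\le t'$. Suppose $t=t'$. The $\sigma$ bases of the separator between the two runs lie in $[\alpha(x)-X,\alpha(x')+X]$. By Step 2 this interval is contained in $I(B_t)$, which contradicts $q<\sigma$. Thus $\max A_{ij}<\min A_{i,j+1}$.

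Finally, counting the singles used in period $t$ gives

$$R\sum_{(i,j):\,A_{ij}=\{t\}}a_{ij}-w\le RD_t.$$

Since $w<R$, the sum is at most $D_t$. Both conditions in (7) hold. □

Lemmas 10 and 12, together with the size estimates in Subsection 4.2, prove Theorem 8.

### 4.5 Proof of the main result

**Proof. (of Theorem 1)** Lemma 7 and Theorem 8 turn an (MCS) instance into an equivalent instance of the decision version of (1).

- Statement 1: Membership in NP is clear, as $n$ columns suffice. For hardness, apply the star version to the instance of Lemma 6 with $(k,N)=(v,2)$.
- Statement 2: The algorithm is given by Corollary 5. For the lower bound, take a 3-SAT formula with $v$ variables and $O(v^3)$ distinct clauses. Apply the path version to the instance with $k=\lceil\sqrt v\rceil$ and $N=2^k$. This produces, in time $2^{O(\sqrt v)}$, a tree of maximum degree three with $n=2^{O(\sqrt v)}$ vertices. An algorithm with running time $n^{o(\log n)}$ would solve 3-SAT in time $2^{o(v)}$.
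- Statement 3: Membership is given by Corollary 5. For hardness, apply the path version to the instance from the second part of Lemma 6. Since $k=O(\log r)$, the tree has size polynomial in $r$, and the whole reduction runs in logarithmic space. □

## 5 Conclusions and future work

We classified the equidistant layout problem on trees with unit weights for every fixed number $m\ge2$ of rows. It is NP-hard in general. For any fixed degree bound $\Delta\ge3$ it is solvable in time $n^{O(\log n)}$, and under ETH the exponent is optimal up to a constant factor. The free cells that a second row creates are thus a source of computational difficulty absent from the single-row problem.

Several questions remain. Our lower bounds concern exact optimization, and they do not exclude a polynomial-time approximation scheme for trees. The exponent of our algorithm grows linearly with $m$, and we do not know whether time $n^{O(\log n)}$ is possible on bounded-degree trees when $m$ is part of the input. Finally, we have not optimized the constants in Theorem 2. With smaller constants it might yield useful dominance rules for sparse instances in the models of [1, 2].

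## References

[1] A.R.S. Amaral. On duplex arrangement of vertices. Technical report, Universidade Federal do Espírito Santo, 2011.

[2] M.F. Anjos, A. Fischer, and P. Hungerländer. Solution approaches for equidistant double- and multi-row facility layout problems. Technical report, GERAD.

[3] H.L. Bodlaender, C. Groenland, J. Nederlof, and C.M.F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In Proceedings of FOCS 2021.

[4] A. Brinkmann, P. Kling, F. Meyer auf der Heide, L. Nagel, S. Riechers, and T. Süß. Scheduling shared continuous resources on many-cores. In Proceedings of SPAA 2014.

[5] F.R.K. Chung. On optimal linear arrangements of trees. Computers & Mathematics with Applications, 10(1):43–60, 1984.

[6] S.A. Cook and P. McKenzie. Problems complete for deterministic logarithmic space. Journal of Algorithms, 8(3):385–394, 1987.

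[7] M. Dahlbeck, A. Fischer, and F. Fischer. Decorous combinatorial lower bounds for row layout problems. European Journal of Operational Research, 286(3):929–944, 2020.

[8] M. Dahlbeck, A. Fischer, and P. Hungerländer. A study of the relation between the single-row and the double-row facility layout problem. Optimization Online, 2020.

[9] A.E. Feldmann and L. Foschini. Balanced partitions of trees and applications. Algorithmica, 71(2):354–376, 2015.

[10] M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. Theoretical Computer Science, 1(3):237–267, 1976.

[11] A.C. Giannopoulou, M. Pilipczuk, J.-F. Raymond, D.M. Thilikos, and M. Wrochna. Cutwidth: obstructions and algorithmic aspects. Algorithmica, 81(2):557–588, 2019.

[12] M.K. Goldberg and I.A. Klipker. Minimal placing of trees on a line. Technical report, Physico-Technical Institute of Low Temperatures, Academy of Sciences of the Ukrainian SSR, 1976.

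[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. Journal of Computer and System Sciences, 62(2):367–375, 2001.

[14] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. ACM Transactions on Algorithms, 14(2), 2018.

[15] N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. Theoretical Computer Science, 61:307–316, 1988.

[16] B. Monien and I.H. Sudborough. Bandwidth constrained NP-complete problems. Theoretical Computer Science, 41:141–167, 1985.

[17] B. Monien and I.H. Sudborough. Min cut is NP-complete for edge weighted trees. Theoretical Computer Science, 58:209–229, 1988.

[18] C.H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. Journal of Computer and System Sciences, 53(2):161–170, 1996.

[19] J.-C. Picard and M. Queyranne. On the one-dimensional space allocation problem. Operations Research, 29(2):371–391, 1981.

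[20] Y. Shiloach. A minimum linear arrangement algorithm for undirected trees. SIAM Journal on Computing, 8(1):15–32, 1979.
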